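\documentclass{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\DeclareMathOperator{\sgn}{sgn}

\title{Moments of self-similar couplings and Wasserstein distances without the open set condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu_p$ be the self-similar measure with weights $(p,1-p)$ for two maps of the line with common ratio $c$. For $c\leq 1/2$, Fraser computed the first two moments of the self-similar couplings of $\mu_p$ and $\mu_q$, and deduced bounds of orders $|p-q|$ and $|p-q|^{1/2}$ for the Wasserstein distance $W_2$. We treat all moments and all $c\in(0,1)$. The integer moments are rational in the weights if $1/c$ is a Pisot number, whereas the first moment is not even algebraic if $c>1/2$ is transcendental. We then study $W_\rho(\mu_p,\mu_q)$ itself as $q\to p$, for every $\rho>1$. For $c<1/2$ we find the leading term. For all $c>(\sqrt5-1)/2$ outside a set of Hausdorff dimension zero we find the exact exponent, and show that the distance is asymptotically linear in $|p-q|$ precisely when the entropy of the weights exceeds $\log(1/c)$.
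\end{abstract}

\section{Introduction}

A Wasserstein distance is the least value of a moment integral over all couplings of two measures. When both measures are self-similar, it is natural to begin with the couplings that are self-similar too. Fraser \cite{Fr} did this for two maps of the line with common ratio $c\leq 1/2$ and weights $(p,1-p)$ and $(q,1-q)$. He found the first and second moments of every self-similar coupling. In the normalisation used below, his formulae give $W_1(\mu_p,\mu_q)=|p-q|$ and
\begin{equation}\label{fraser}
|p-q| \ \leq \ W_2(\mu_p,\mu_q) \ \leq \ \sqrt{\frac{2c(p-q)^2+(1-c)|p-q|}{1+c}}.
\end{equation}
These bounds have different orders as $q\to p$. Fraser asked whether self-similar couplings attain the distances, and raised the problem of higher and non-integer moments. He put the overlapping case $c>1/2$, where $\mu_p$ is a Bernoulli convolution, at the head of his list of open directions.

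In this paper we extend the moment formulae to all orders and all ratios, and show that the existence of a closed form depends on the arithmetic of $c$. Self-similar couplings always attain $W_1$ and never attain $W_\rho$ for $\rho>1$, so the higher distances need other methods. For $c<1/2$ the upper bound in (\ref{fraser}) has the right order but the wrong constant, and we find the right one. Our principal result, Theorem \ref{phase}, concerns overlaps. For typical $c>(\sqrt5-1)/2$ it gives the exponent of $W_\rho$ for every $p$ and $\rho$, and identifies exactly when the lower bound in (\ref{fraser}) has the right order. As $p$ varies, $W_2$ takes every exponent in $(1/2,1]$.

The earlier extensions of \cite{Fr} known to us keep the open set condition. Cipriano and Pollicott \cite{CP} computed $W_1$ for unequal ratios, Cipriano \cite{Ci} allowed more maps, and Brawley, Doyle and Niedzialomski \cite{BDN} estimated $W_2$ by discrete approximation. Kloeckner \cite{Kl} proved general perturbation bounds, which show that Bernoulli convolutions are Lipschitz in the \emph{ratio} for every $W_\rho$. Giulietti, Kloeckner, Lopes and Marcon \cite{GKLM} showed that non-constant smooth families of Gibbs measures of expanding circle maps are not absolutely continuous curves for $W_2$. For linear response of Bernoulli convolutions in other senses, see \cite{AB,Fu}.

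\subsection{The Wasserstein metric on the line}

For probability measures $\mu,\nu$ on $[0,1]$ and $\rho\geq1$, the number $W_\rho(\mu,\nu)^\rho$ is the minimum of $\int|x-y|^\rho\,d\gamma$ over all measures $\gamma$ with marginals $\mu$ and $\nu$. We use two classical facts \cite[Chapter 2]{Sa}. First, $W_\rho(\mu,\nu)$ is the $L^\rho(0,1)$ distance between the quantile functions. Second, if $\rho>1$, then any two points $(x,y)$ and $(x',y')$ in the support of a minimiser satisfy $(x-x')(y-y')\geq0$.

\subsection{The measures and their self-similar couplings}

Fix $c\in(0,1)$ and let
\[
S_1(x)=cx,\qquad S_2(x)=cx+1-c.
\]
Using other translations $t_1<t_2$ only multiplies all distances by $(t_2-t_1)/(1-c)$. For a sequence $\omega$ over $\{1,2\}$ put $\Pi(\omega)=(1-c)\sum_{n\geq0}(\omega_n-1)c^n$ and $\omega|n=\omega_0\cdots\omega_{n-1}$. For $p\in(0,1)$, the measure $\mu_p$ is the law of $\Pi(\omega)$ when the digits are independent and equal $1$ with probability $p$. We write $F_p$ and $Q_p$ for its distribution and quantile functions. For a word $w$, we write $S_w$ for the corresponding composition of maps and $p_w$ for the product of the weights.

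For $\max\{0,p+q-1\}\leq r\leq\min\{p,q\}$, let $\gamma_r$ be the self-similar measure which gives the maps $(S_1,S_1)$, $(S_1,S_2)$, $(S_2,S_1)$, $(S_2,S_2)$ of the square the weights $r$, $p-r$, $q-r$, $1-p-q+r$. These are the self-similar couplings of $\mu_p$ and $\mu_q$. Set
\[
M_\rho(p,q,r)=\int|x-y|^\rho\,d\gamma_r(x,y).
\]
Under $\gamma_r$ we have $x-y=(1-c)Z$, where $Z=\sum_{n\geq0}\xi_nc^n$ and the $\xi_n$ are independent, taking the values $1,-1,0$ with probabilities
\[
\pi_1=q-r,\qquad \pi_{-1}=p-r,\qquad \pi_0=1-p-q+2r.
\]
Throughout, $C$ and $\kappa$ are positive constants whose values may change, and $B(x,s)=[x-s,x+s]$.

\section{Results}

\subsection{Moments of every order for self-similar couplings}

The numbers $m_k=\EE Z^k$ are determined by $m_0=1$ and
\[
(1-c^k)m_k=\sum_{j<k}\binom kj c^j\big(\pi_1+(-1)^{k-j}\pi_{-1}\big)m_j .
\]
Let $R=1/(1-c)$ and $T_i(x)=(x+i)/c$ for $i\in\{-1,0,1\}$. Let $V$ be the part of the orbit of $0$ under these three maps that lies in $(-R,R)$. Define an operator $A$ on $\ell^\infty(V)$ and a function $b_\rho\in\ell^\infty(V)$ by
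\[
A\phi(x)=\sum_{i:\,T_ix\in V}\pi_i\,\phi(T_ix),\qquad
b_\rho(x)=\sum_{i:\,T_ix\notin V}\pi_i\,|T_ix|^\rho\sum_{k\geq0}\binom\rho k\frac{m_k}{(T_ix)^k}.
\]

\begin{thm}\label{moments}
For all $c\in(0,1)$ and all real $\rho>0$,
\[
M_\rho(p,q,r)=c^\rho(1-c)^\rho\,\big[(\mathrm{Id}-c^\rho A)^{-1}b_\rho\big](0).
\]
If $c\leq1/2$, then $V=\{0\}$ and
\begin{equation}\label{osc}
M_\rho(p,q,r)=\frac{(1-c)^\rho}{1-c^\rho\pi_0}\sum_{k\geq0}\binom\rho k c^k\big(\pi_1+(-1)^k\pi_{-1}\big)m_k .
\end{equation}
If $1/c$ is a Pisot number, then $V$ is finite. In both cases $M_\rho$ is a rational function of $(p,q,r)$ for every $\rho\in\mathbb N$.
\end{thm}

The proof is in Section \ref{pfmoments}. The cases $\rho=1,2$ of (\ref{osc}) are the two main theorems of \cite{Fr}. Since $M_2=(1-c)^2m_2$, Fraser's second formula holds unchanged for every $c$. His first formula usually has no closed form analogue when there are overlaps.

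\begin{thm}\label{trans}
If $c\in(1/2,1)$ is transcendental, then $r\mapsto M_1(\frac12,\frac12,r)$ is not an algebraic function. Consequently $M_1$ is not an algebraic function of $(p,q,r)$.
\end{thm}

The proof is in Section \ref{pftrans}.

\subsection{The Wasserstein distances}

Two questions from \cite{Fr} have short answers. In particular, the conjecture made there that $W_1<|p-q|$ for some $c>1/2$ is false.

\begin{prop}\label{easy}
Let $c\in(0,1)$ and $p\neq q$. Then $W_1(\mu_p,\mu_q)=|p-q|$, and this is attained by $\gamma_{\min\{p,q\}}$. If $\rho>1$, then no $\gamma_r$ attains $W_\rho(\mu_p,\mu_q)$.
\end{prop}

\begin{proof}
Say $p<q$. Every coupling has $\int(x-y)\,d\gamma=q-p$, and $x\geq y$ holds $\gamma_p$-almost surely. This gives the first claim. Since $q-r>0$, the support of every $\gamma_r$ contains the fixed point $(1,0)$ of $(S_2,S_1)$. The marginals have no atoms, so the support also meets $(0,1)^2$. It therefore lacks the monotonicity required of a minimiser.
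\end{proof}

\begin{thm}\label{cantor}
Let $c<1/2$, $p\in(0,1)$ and $\rho\geq1$. Then
\[
\lim_{q\to p}\frac{W_\rho(\mu_p,\mu_q)^\rho}{|p-q|}=\inf_{q\neq p}\frac{W_\rho(\mu_p,\mu_q)^\rho}{|p-q|}=\frac{(1-2c)^\rho}{1-2c^\rho}.
\]
\end{thm}

For $c\geq1/2$ we need two more functions. Let $f_p=F_p'$, defined Lebesgue almost everywhere. This is the density of $\mu_p$ if $\mu_p$ is absolutely continuous, and is zero if $\mu_p$ is singular. Let $g_p=\partial F_p/\partial p$. By Lemma \ref{deriv}, $g_p$ is a continuous probability density, positive on $(0,1)$.

\begin{thm}\label{speed}
Let $c\in[1/2,1)$, $p\in(0,1)$ and $\rho>1$. With the convention $0^{1-\rho}=\infty$,
\[
L_\rho(p):=\lim_{q\to p}\frac{W_\rho(\mu_p,\mu_q)}{|p-q|}=\bigg(\int_0^1g_p^\rho f_p^{1-\rho}\,dx\bigg)^{1/\rho}\in[1,\infty].
\]
The limit is finite if and only if $f_p^{1-\rho}$ is locally integrable on $(0,1)$.
\end{thm}

These theorems are proved in Sections \ref{pfcantor} and \ref{pfspeed}. The integral is the one suggested by the continuity equation, which gives the speed of an absolutely continuous curve of measures at almost every time \cite[Chapter 8]{AGS}. Here the formula holds at every $p$, with no regularity assumption.

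It remains to decide when $L_\rho(p)$ is finite, and what happens when it is not. Put $c_*=(\sqrt5-1)/2$ and $\chi=\log(1/c)$, and let
\begin{gather*}
H(p)=-p\log p-(1-p)\log(1-p),\qquad D(p'\|p)=p'\log\frac{p'}{p}+(1-p')\log\frac{1-p'}{1-p},\\
\alpha(p)=1+\frac1\chi\min\{D(p'\|p):H(p')\geq\chi\}.
\end{gather*}
Thus $\alpha(p)=1$ exactly when $H(p)\geq\chi$.

\begin{thm}\label{phase}
There is a set $E$ of Hausdorff dimension zero such that the following hold for all $c\in(1/2,1)\setminus E$ and all $p\in(0,1)$.
\begin{itemize}
\item[(1)] If $H(p)\leq\chi$, then $L_\rho(p)=\infty$ for every $\rho>1$.
\item[(2)] If $H(p)>\chi$, then $L_\rho(p)<\infty$ for some $\rho>1$. It is finite for every $\rho>1$ if and only if $c>c_*$.
\item[(3)] If $c>c_*$, then for every $\rho\geq1$,
\[
\lim_{q\to p}\frac{\log W_\rho(\mu_p,\mu_q)}{\log|p-q|}=\frac1\rho+\Big(1-\frac1\rho\Big)\frac1{\alpha(p)}.
\]
\end{itemize}
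\end{thm}

The proof occupies Sections \ref{lower} and \ref{pfphase}. Its main step is a lower bound for the mass of small intervals about \emph{every} interior point.

\subsection{Examples}

On the middle third Cantor set, Theorem \ref{cantor} gives $W_2^2\sim|p-q|/7$, while the best self-similar coupling costs asymptotically $|p-q|/2$.

For $c=p=1/2$, the function $g_p(x)=2\sum_{n\geq0}2^{-n}\operatorname{dist}(2^nx,\mathbb Z)$ is twice the Takagi function, as Hata and Yamaguti \cite{HY} found. The summands are uncorrelated, so $\int g_p^2=1+\frac1{12}\sum_{n\geq0}4^{-n}$ and $L_2(1/2)=\sqrt{10}/3$.

For $c=c_*$ we have $V=\{0,\pm1,\pm1/c\}$. Solving the five equations of Theorem \ref{moments} gives
\[
M_1=\frac{c(p-q)^2+(1-c)(p+q-2r)+(q-p)(k_1-k_{-1})}{1-c+c(p+q-2r)-k_1-k_{-1}},\qquad k_i=\frac{c^3\pi_1\pi_{-1}\pi_i}{1-c^2\pi_0\pi_i}.
\]
Deleting the terms $k_{\pm1}$ leaves Fraser's formula.

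Finally, let $c\in(c_*,1)\setminus E$. Then $W_2$ has exponent $\frac12+\frac1{2\alpha(p)}$. This equals $1$ on an interval around $p=1/2$, and decreases continuously to $1/2$ as $p$ tends to $0$ or $1$.

\section{Proofs}

\subsection{Quoted results and two technical lemmas}

Call $c$ \emph{exponentially separated} if there is $\kappa>0$ such that, for infinitely many $n$, every non-zero polynomial $P$ of degree at most $n$ with coefficients in $\{-1,0,1\}$ satisfies $|P(c)|\geq\kappa^n$. The remaining $c\in(1/2,1)$ form a set $E_0$ of Hausdorff dimension zero \cite{Ho}. We use the following results.

\begin{itemize}
\item[(A)] (Shmerkin \cite[Theorems 1.11 and 1.5]{Sh2}.) Let $\nu$ be the law of $\sum_n\lambda^nX_n$, where $0<\lambda<1$ and the $X_n$ are i.i.d., taking finitely many values with probabilities $d_i$. Suppose that, for some $\kappa>0$ and infinitely many $n$, different outcomes of the first $n$ terms have sums at least $\kappa^n$ apart. If $a>1$ and $\sum_id_i^a\leq\lambda^{a-1}$, then $\sum_I\nu(I)^a=2^{-j(a-1)+o(j)}$, the sum being over the dyadic intervals of length $2^{-j}$. Also, if $c\in(1/2,1)\setminus E_0$, then $\mu_{1/2}(B(x,s))\leq C_\varepsilon s^{1-\varepsilon}$ for all $x$, all $s\leq1$ and all $\varepsilon>0$.
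\item[(B)] (Erd\H os and Kahane; see \cite[Proposition 2.3]{Sh1}.) There is a set $E_1\subset(0,1)$ of Hausdorff dimension zero such that, for $c\notin E_1$ and every $p$, the Fourier transform of $\mu_p$ has power decay.
\item[(C)] (Jordan and Rapaport \cite{JR}.) If $c$ is exponentially separated and $m$ is an ergodic shift-invariant measure of entropy $h(m)$, then $\Pi m$ is exact dimensional, with dimension $\min\{1,h(m)/\chi\}$.
\end{itemize}
The set in Theorem \ref{phase} is $E=E_0\cup\{c:c^k\in E_1\text{ for some }k\geq1\}$. Note that $c_*\in E_0$.

When studying distances we fix $p$ and write
\[
\delta=|p-q|,\qquad e=|Q_q-Q_p|,\qquad\text{so that}\qquad W_\rho(\mu_p,\mu_q)=\|e\|_\rho,\qquad\|e\|_1=\delta .
\]
The first lemma is a version of the Margulis--Russo formula.

\begin{lma}\label{deriv}
As $q\to p$, the quotient $(F_q-F_p)/(q-p)$ converges uniformly to a continuous function $g_p$. It is positive on $(0,1)$ and has integral $1$.
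\end{lma}

\begin{proof}
Let $\Pi_n$ be $\Pi$ with its $n$th term deleted, and let $G_n(x)$ be the event $x-(1-c)c^n<\Pi_n\leq x$. Let $\PP_n$ give the digits before position $n$ the parameter $q$, and the others the parameter $p$. Changing the parameter one digit at a time gives
\[
F_q(x)-F_p(x)=(q-p)\sum_{n\geq0}\PP_n(G_n(x)).
\]
Choose $k$ with $c^k\leq1/3$ and put $j=\lfloor n/k\rfloor$. Once the other digits are fixed, at most one choice of the digits in positions $0,k,\dots,(j-1)k$ lies in $G_n(x)$. So the $n$th term is at most $\max\{p,q,1-p,1-q\}^j$. The same conditioning shows that none of the laws involved has atoms, which justifies the telescoping and makes each term continuous in $x$. For fixed $n$, $\PP_n$ tends in total variation to the Bernoulli measure $\PP$ with parameter $p$. We therefore have uniform convergence to $g_p(x)=\sum_n\PP(G_n(x))$, and $\int g_p=\sum_n(1-c)c^n=1$.

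If $g_p(x)=0$, then changing one digit almost surely does not affect the event $\Pi\leq x$. The zero-one law gives $F_p(x)\in\{0,1\}$, which is impossible for $0<x<1$.
\end{proof}

If $c\geq1/2$, then $F_p$ is a homeomorphism of $[0,1]$ with inverse $Q_p$. Put $\Delta(u)=|Q_p(qu/p)-Q_p(u)|$. Since $|F_q-F_p|\leq C\delta$, we have
\begin{equation}\label{local}
\max\{e(u),\Delta(u)\}\leq Q_p(u+C\delta)-Q_p(u-C\delta)\qquad(C\delta<u<1-C\delta).
\end{equation}
The next lemma deals with $u$ near $0$. The reflection $x\mapsto1-x$ gives the corresponding statement near $1$.

\begin{lma}\label{ends}
Let $c\geq1/2$, $0<\eta\leq F_p(1-c)/2$ and $1\leq\rho\leq\infty$. For $q$ close to $p$,
\[
\|e\|_{L^\rho(0,\eta)}\leq R\,\|e\|_{L^\rho(q\eta,\eta)}+R^2\,\|\Delta\|_{L^\rho(p\eta,\eta)}.
\]
\end{lma}

\begin{proof}
For $x\leq1-c$ we have $F_q(cx)=qF_q(x)$. Hence $Q_q(qu)=cQ_q(u)$ for $u\leq F_q(1-c)$, and likewise for $p$. For $u\leq\eta$ it follows that
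\[
e(qu)=c|Q_q(u)-Q_p(qu/p)|\leq c\,e(u)+c\,\Delta(u),\qquad\Delta(pu)=c\,\Delta(u).
\]
Thus $\|e\|_{L^\rho(0,q\eta)}\leq c\|e\|_{L^\rho(0,\eta)}+\|\Delta\|_{L^\rho(0,\eta)}$ and $\|\Delta\|_{L^\rho(0,p\eta)}\leq c\|\Delta\|_{L^\rho(0,\eta)}$. Split $(0,\eta)$ at $q\eta$ and at $p\eta$ respectively, and rearrange.
\end{proof}

\subsection{Proof of Theorem \ref{moments}}\label{pfmoments}

Let $U(x)=\EE|x+Z|^\rho$. Conditioning on $\xi_0$ gives $U(x)=c^\rho\sum_i\pi_iU(T_ix)$. We have $|Z|\leq R$ and $\sum_k|\binom\rho k|<\infty$, so
\[
U(x)=|x|^\rho\sum_{k\geq0}\binom\rho km_kx^{-k}\qquad(|x|\geq R).
\]
On $V$ we therefore have $U=c^\rho(AU+b_\rho)$. The formula follows, because $\|A\|\leq1$ and $M_\rho=(1-c)^\rho U(0)$.

If $|x|\geq R$, then $|T_ix|\geq R$. For $c\leq1/2$ we have $|T_{\pm1}0|\geq R$, so $V=\{0\}$ and we obtain (\ref{osc}). For Pisot $1/c$ we use Garsia's argument \cite{Ga}. The points of $V$ are algebraic integers in $\QQ(c)$ all of whose conjugates are uniformly bounded, and there are only finitely many of these. Lastly, if $\rho\in\mathbb N$, then the entries of $A$ and $b_\rho$ are polynomials in $(p,q,r)$. \qed

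\subsection{Proof of Theorem \ref{trans}}\label{pftrans}

The Neumann series in Theorem \ref{moments} converges for complex weights with $c\sum_i|\pi_i|<1$, so $M_1$ is analytic. Given a non-trivial polynomial relation for $M_1$, divide out any factors $p-\frac12$ and set $p=\frac12$, then do the same with $q$. The relation remains non-trivial, so it is enough to prove the first assertion.

Put $t=\frac12-r$, so that $\pi_{\pm1}=t$. Let $Y=1+\sum_{n\geq1}\xi_nc^n$. Then $\EE|Z|=c(1-2t)\EE|Z|+2t\,\EE|Y|$. We suppose that $\EE|Y|$ is algebraic in $t$, and deduce that $c$ is algebraic.

\medskip\noindent\emph{Step 1: replacing $c$ by a variable.} For $w\in\{-1,0,1\}^N$, let $\|w\|$ be the number of non-zero digits, and put
\[
P_w(z)=1+\sum_{n=1}^Nw_nz^n,\qquad\pi_w(t)=t^{\|w\|}(1-2t)^{N-\|w\|}.
\]
Call $w$ \emph{undecided} if $|P_w(c)|<Rc^{N+1}$. The empty word is undecided, and so is every prefix of an undecided word. Call $w$ \emph{decisive} if it is not undecided but all its proper prefixes are. A decisive prefix of $(\xi_n)_{n\geq1}$ determines the sign of $Y$ almost surely. We note two facts.
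\begin{itemize}
\item[(i)] For each $j$, only finitely many undecided words have $\|w\|\leq j$. Otherwise K\"onig's lemma would give a polynomial $P_w$ vanishing at $c$.
\item[(ii)] For $0<t<1/2$, the probability that $\xi_1\cdots\xi_N$ is undecided decays exponentially in $N$. Indeed, no word $w$ is still undecided after we append $\lceil R\rceil$ digits equal to $\sgn P_w(c)$.
\end{itemize}
By (i) we may define
\[
\Theta(z,t)=\sum_{w\text{ decisive}}\pi_w(t)\sgn(P_w(c))P_w(z)=\sum_{n\geq0}\theta_n(t)z^n\ \in\ \mathbb Z[z][[t]].
\]
For $0<t<1/2$ the sums over $w$ also converge numerically. As the digits have mean zero, they give $\Theta(c,t)=\EE|Y|$ and
\begin{equation}\label{influence}
\theta_n(t)=\EE[\xi_n\sgn Y]=2t\,\PP\big(|Y-\xi_nc^n|<c^n\big)\qquad(n\geq1).
\end{equation}
By (i), the decisive words with $\|w\|>j$ have total probability $O(t^{j+1})$. So the formal series $\theta_n$ is the asymptotic expansion of the function (\ref{influence}) as $t\downarrow0$.

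Decisive words of length $N$ satisfy $|P_w(c)|\leq2Rc^N$, and the sum of $|\pi_w(t)|$ over them is at most $(1+4|t|)^N$. Hence the sum defining $\Theta(c,t)$ converges uniformly for small complex $t$, and the formal series $\Theta(c,t)$ is algebraic. The coefficients of a polynomial relation for it solve a linear system over $\QQ(c)$, so they may be chosen in $\QQ[c]$. Since $c$ is transcendental, there is a non-zero $\Lambda\in\QQ[z,t,y]$ with $\Lambda(z,t,\Theta)=0$. We take $\Lambda$ irreducible.

\medskip\noindent\emph{Step 2: separation.} We first use the argument behind Eisenstein's theorem. Let $k$ be the order in $t$ of the non-zero series $\partial_y\Lambda(z,t,\Theta)$. Write $\Theta=\Theta_0+t^{k+1}\Theta_1$, where $\Theta_0$ consists of the terms of degree at most $k+1$ in $t$. Expanding $\Lambda$ about $\Theta_0$ and dividing by $t^{2k+1}$ gives $\Theta_1=t\,\Xi(t,\Theta_1)$ for some $\Xi\in\QQ(z)[t,y]$. By induction on $j$, the coefficient of $t^j$ in $\Theta_1$ has degree at most $Cj$ in $z$. The coefficient of $t^j$ in $\Theta$ thus has degree at most $C(j+1)$, and so
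\[
\theta_n(t)=O(t^{n/C-1})\qquad(t\downarrow0).
\]

Suppose that $w_n=0$ and $|P_w(c)|<c^n$. The event in (\ref{influence}) then occurs whenever the digits begin with $w$ followed by enough zeros. Hence $\theta_n(t)\geq\kappa_wt^{\|w\|+1}$ for small $t$, which forces $n\leq C(\|w\|+2)$. An undecided word of length $N$ has $|P_w(c)|<c^n$ for all $n\leq N-n_0$, where $n_0$ depends only on $c$. All its digits in positions $C(\|w\|+2)<n\leq N-n_0$ are therefore non-zero. Thus
\begin{equation}\label{sparse}
N\leq C'(\|w\|+1)\qquad\text{for every undecided }w\text{ of length }N.
\end{equation}
Applying this to words padded with zeros shows that $c$ is exponentially separated.

\medskip\noindent\emph{Step 3: the value $t=1/4$.} The sum defining $\theta_n$ converges uniformly in a complex neighbourhood of $0$, by (\ref{sparse}), and of each point of $(0,1/4]$, by (ii). The coefficient of each power of $z$ in $\Lambda(z,t,\Theta)$ is a polynomial in $t$ and finitely many $\theta_n(t)$. By analytic continuation it vanishes at $t=1/4$. Since $4t-1$ does not divide $\Lambda$, the series $\sum_n\theta_n(1/4)z^n$ is algebraic over $\QQ(z)$. Its radius of convergence, if finite, is therefore an algebraic number. We finish by showing that the radius is $1/c$.

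At $t=1/4$, the variable $(1-c)Z$ is the difference of two independent samples from $\mu_{1/2}$, and $Y$ has the law of $1+cZ$. So (A) gives
\[
\theta_n(1/4)=\PP(|Y|<c^n,\ \xi_n=0)\leq C_\varepsilon c^{n(1-\varepsilon)}.
\]
For the opposite bound, let
\[
u_n=\PP\Big(\Big|\sum_{0\leq j<n}\xi_jc^j\Big|<\frac{c^n}2\Big),\qquad
v_n=\PP\Big(\Big|1+\sum_{1\leq j<n}\xi_jc^j\Big|<\frac{c^n}2\Big).
\]
The first sum is the difference of two i.i.d.\ variables in $[0,R]$, so $u_n\geq\kappa c^n$ by the Cauchy--Schwarz inequality. Conditioning on $\xi_0$ gives $2u_n=u_{n-1}+v_n$. As $c>1/2$, this forces $\limsup v_n^{1/n}\geq c$. Requiring a bounded number of digits after position $n$ to vanish gives $\theta_n(1/4)\geq\kappa v_n$. Hence the radius is $1/c$. \qed

\subsection{Proof of Theorem \ref{cantor}}\label{pfcantor}

The attractor has Lebesgue measure zero, and has $2^k$ gaps of generation $k\geq0$, each of length $(1-2c)c^k$. The function $F_p$ takes a constant value $F_p(G)$ on each gap $G$, and these values are distinct. The first gap has value $p$, and $F_p(S_1G)+F_p(S_2G)=p+F_p(G)$. By induction, the values in generation $k$ sum to $2^kp$.

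Let $J_G$ be the interval between $F_p(G)$ and $F_q(G)$. Since $F_q-F_p$ has constant sign, the lengths $|J_G|$ in generation $k$ sum to $2^k\delta$. For almost every $u$, $Q_p(u)$ is the total length of the gaps with $F_p(G)<u$. Thus $e=\sum_G|G|\mathbf 1_{J_G}$, and
\[
\|e\|_\rho^\rho\geq\sum_G|G|^\rho|J_G|=K\delta,\qquad\text{where }K=\frac{(1-2c)^\rho}{1-2c^\rho}.
\]
Now write $e=e'+e''$, where $e'$ contains the generations $k<n$. For small $\delta$ the corresponding intervals $J_G$ are disjoint, so $\|e'\|_\rho^\rho\leq K\delta$. Since $e''\leq1$, we have $\|e''\|_\rho^\rho\leq\|e''\|_1=(2c)^n\delta$. Hence
\[
\limsup_{q\to p}\delta^{-1/\rho}\|e\|_\rho\leq K^{1/\rho}+(2c)^{n/\rho},
\]
and we let $n\to\infty$. \qed

\subsection{Proof of Theorem \ref{speed}}\label{pfspeed}

We have $Q_q(u)=Q_p(u')$, where $u'=F_p(Q_q(u))$. By Lemma \ref{deriv}, $u-u'=(q-p)(g_p(Q_p(u))+o(1))$. Therefore
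\[
e/\delta\to v:=(g_p\circ Q_p)\,Q_p'\qquad\text{almost everywhere.}
\]
Recall that the inverse $Q_p$ is absolutely continuous if and only if $F_p'>0$ almost everywhere. In that case the substitution $x=Q_p(u)$ gives
\begin{equation}\label{subst}
\int_0^1v^\rho\,du=\int_0^1g_p^\rho f_p^{1-\rho}\,dx,\qquad\int_J(Q_p')^\rho\,du=\int_{Q_p(J)}f_p^{1-\rho}\,dx
\end{equation}
for every interval $J$.

Suppose first that $\liminf\|e\|_\rho/\delta<\infty$. Then $e/\delta$ is uniformly integrable along a sequence, so
\[
\int_0^1(g_p\circ Q_p)\,Q_p'\,du=1=\int_0^1g_p\,dx=\int_0^1(g_p\circ Q_p)\,dQ_p .
\]
Since $g_p>0$, the measure $dQ_p$ has no singular part. Fatou's lemma and (\ref{subst}) show that $\int g_p^\rho f_p^{1-\rho}$ is finite. This in turn makes $f_p^{1-\rho}$ locally integrable. So, if local integrability fails, both sides of the asserted formula are infinite.

Suppose now that $f_p^{1-\rho}$ is locally integrable. Then $Q_p$ is absolutely continuous and $Q_p'\in L^\rho_{\rm loc}(0,1)$. By (\ref{local}), on any compact subinterval both $e/\delta$ and $\Delta/\delta$ are dominated by a multiple of the Hardy--Littlewood maximal function of $Q_p'$, cut off to a slightly larger interval. Hence $e/\delta\to v$ and $\Delta/\delta\to\psi$ in $L^\rho_{\rm loc}(0,1)$, where $\psi(u)=uQ_p'(u)/p$. Lemma \ref{ends} gives
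\begin{equation}\label{tail}
\limsup_{q\to p}\delta^{-1}\|e\|_{L^\rho(0,\eta)}\leq R\,\|v\|_{L^\rho(p\eta/2,\eta)}+R^2\,\|\psi\|_{L^\rho(p\eta,\eta)}<\infty,
\end{equation}
and similarly near $1$. So $e/\delta$ is bounded in $L^\rho(0,1)$, and $v\in L^\rho(0,1)$ by Fatou's lemma. Moreover $\psi(pu)=c\,\psi(u)$ for small $u$, so $\psi^\rho$ is integrable near $0$. The right side of (\ref{tail}) therefore tends to $0$ with $\eta$. It follows that $e/\delta\to v$ in $L^\rho(0,1)$, and (\ref{subst}) completes the proof. \qed

\subsection{Lower bounds for overlapping measures}\label{lower}

In this section $c\in(1/2,1)\setminus E$. The first lemma follows the method of Shmerkin and Solomyak \cite{SS}.

\begin{lma}\label{smooth}
If $H(p)>\chi$, then $\mu_p$ has a density $f$. There is $\sigma>0$ such that $\|f-f^{(n)}\|_1\leq C2^{-\sigma n}$, where $f^{(n)}$ is the average of $f$ over dyadic intervals of length $2^{-n}$.
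\end{lma}

\begin{proof}
Choose $k$ with $(k-1)H(p)>k\chi$. Write $\mu_p=\nu*\nu'$, where $\nu'$ comes from the digits in positions divisible by $k$, and $\nu$ from the others. By (B), $|\widehat{\nu'}(y)|\leq C|y|^{-s}$ for some $s>0$. Result (A) applies to $\nu$ with $\lambda=c^k$ and $a\in(1,2)$ close to $1$, since then $(p^a+(1-p)^a)^{k-1}\leq c^{k(a-1)}$.

Let $\varphi_j$ and $\tilde\varphi_j$ be Littlewood--Paley kernels at frequency $2^j$ with $\varphi_j=\tilde\varphi_j*\varphi_j$. By (A),
\[
\|\varphi_j*\nu\|_a^a\leq C2^{j(a-1)}\sum_I\nu(I)^a=2^{o(j)}.
\]
Convolution with $\tilde\varphi_j*\nu'$ has norm $O(1)$ on $L^1$ and $O(2^{-sj})$ on $L^2$. By interpolation its norm on $L^a$ is $O(2^{-2s(1-1/a)j})$. So $\|\varphi_j*\mu_p\|_a\leq C2^{-\sigma j}$ for some $\sigma\in(0,1)$. This means that $\mu_p$ has a density with $\|f(\cdot+h)-f\|_a\leq C|h|^\sigma$. The same bound holds in $L^1$, as $f$ has compact support, and the claim follows.
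\end{proof}

Mauldin and Simon \cite{MS} showed that the density of an absolutely continuous Bernoulli convolution is positive almost everywhere on its support. The regularity just obtained allows a quantitative version.

\begin{lma}\label{negative}
If $H(p)>\chi$, then $\int_0^1f_p^{-\varepsilon}\,dx<\infty$ for some $\varepsilon>0$.
\end{lma}

\begin{proof}
Write $f=f_p$ and $\tau_n=(1+2^{-\sigma n/2})/4$. Let $J_1,J_2,\dots$ be the maximal dyadic subintervals of $[0,1]$ on which the average of $f$ is less than $\tau_n$, where $2^{-n}$ is the length of the interval. On those of length $2^{-n}$ we have $f^{(n-1)}-f^{(n)}\geq\tau_{n-1}-\tau_n$, so by Lemma \ref{smooth} their total length is at most $C2^{-\sigma n/2}$. Hence $\sum_i|J_i|^{1-\eta}<\infty$ for $\eta<\sigma/2$. Let $K=[0,1]\setminus\bigcup_iJ_i$. Then $f\geq1/4$ almost everywhere on $K$. Also $|K|>0$, because $\mu_p(\bigcup_iJ_i)\leq1/2$.

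Any interval $I\subset[0,1]$ contains, up to endpoints, a cylinder $S_w[0,1]$ of length $\lambda|I|$ with $\lambda\in[c/2,1/2]$: take one containing the midpoint. By self-similarity, $f\geq p_w/4\geq\kappa|I|^b$ almost everywhere on $S_wK$, where $c^b=\min\{p,1-p\}$. The rest of $I$ consists of the intervals $S_wJ_i$ and two end intervals. The $(1-\eta)$th powers of their lengths sum to at most
\[
|I|^{1-\eta}\Big(2^\eta(1-\lambda)^{1-\eta}+\lambda^{1-\eta}\sum_i|J_i|^{1-\eta}\Big).
\]
As $\eta\to0$, the bracket tends to $1-\lambda|K|$, uniformly in $\lambda$. Fix $\eta>0$ so that it is always at most some $\vartheta<1$, and put $\varepsilon=\eta/b$. For $s>0$, the number
\[
N_s=\sup_I|I|^{\eta-1}\int_I(f+s)^{-\varepsilon}\,dx
\]
is finite, and the decomposition of $I$ gives $N_s\leq\kappa^{-\varepsilon}+\vartheta N_s$. So $N_s$ is bounded independently of $s$, and we let $s\to0$.
\end{proof}

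To pass from most points to all points, we use the fact that a stationary sequence of digits cannot branch on a set of dimension less than one. On $\{1,2\}^{\mathbb Z}$, let $\mathcal G$ be the $\sigma$-algebra generated by $\Pi(\omega)$ and the past $\omega^-=(\omega_n)_{n<0}$.

\begin{lma}\label{nobranch}
Let $m$ be a shift-invariant probability measure on $\{1,2\}^{\mathbb Z}$, let $B$ be a compact set with $\dim_{\rm H}B<1$, and let $k\geq1$. There is a Borel function $\Phi$ such that $\omega|k=\Phi(\Pi(\omega),\omega^-)$ for $m$-almost every $\omega$ with $\Pi(\omega)\in B$.
\end{lma}

\begin{proof}
We must show that the conditional law of $\omega|k$ given $\mathcal G$ is a point mass almost everywhere on $\Pi^{-1}B$. The past determines the ergodic component, so we may assume that $m$ is ergodic and $\Pi m(B)>0$. Then $\dim\Pi m<1$, and (C) gives $\chi\dim\Pi m=h(m)$.

Write $\mathsf H$ for Shannon entropy and put $Y_n=\lfloor c^{-n}\Pi(\omega)\rfloor$. Exact dimensionality gives $\mathsf H(Y_n)/n\to h(m)$. The word $\omega|n$ determines $Y_n$ up to two values, so
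\[
\mathsf H(\omega|n)+\log2\ \geq\ \mathsf H(Y_n)+\mathsf H\big(\omega|n\bigm|\mathcal G\big).
\]
Given the digits before position $j$, knowing $\Pi(\omega)$ is equivalent to knowing the value of $\Pi$ at the $j$th shift of $\omega$. By the chain rule and invariance, the last term equals $n\,\mathsf H(\omega_0\mid\mathcal G)$. Dividing by $n$ and letting $n\to\infty$ gives $\mathsf H(\omega_0\mid\mathcal G)=0$. So the last term vanishes for every $n$, and in particular for $n=k$.
\end{proof}

\begin{prop}\label{mass}
Let $c>c_*$, $p\in(0,1)$ and $0<\varepsilon<1$, and let $I\subset(0,1)$ be compact. For all sufficiently large $n$,
\[
\mu_p(B(x,c^n))\geq c^{n(\alpha(p)+2\varepsilon)}\qquad\text{for every }x\in I.
\]
\end{prop}

\begin{proof}
Write $\alpha=\alpha(p)$. We may take $I=[\eta,1-\eta]$, where $\eta>0$ is so small that $\eta<c(1-c)$ and $(1-c)/c+\eta<c-c\eta$. The second condition can be met because $c>c_*$.

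\medskip\noindent\emph{Step 1: every point branches.} This step is the argument of Erd\H os, Jo\'o and Komornik \cite{EJK}. On the interval $O=[1-c+c\eta,\,c-c\eta]$, both $S_1^{-1}$ and $S_2^{-1}$ take values in $I$. If $x\in I$ lies to the left of $O$, then $S_1^{-1}x=x/c$ lies in $I$ and is not to the right of $O$. Iterating $S_1^{-1}$ therefore brings $x$ into $O$ in a bounded number of steps. The other side is symmetric. So there is $k$ such that every $x\in I$ admits two different words $v$ of length $k$ with $S_v^{-1}x\in I$. Fix two such words for each $x$.

\medskip\noindent\emph{Step 2: a small bad set.} Define
\begin{gather*}
\phi_\ell(x)=\sum\big\{p_w:|w|=\ell,\ S_w^{-1}x\in\operatorname{int}I\big\},\\
B_L=\big\{x\in I:\phi_\ell(x)\leq c^{\ell(\alpha+\varepsilon)}\text{ for }1\leq\ell\leq L\big\},\qquad B=\bigcap_LB_L.
\end{gather*}
These sets are compact, since $\phi_\ell$ is lower semicontinuous. We claim that $\dim_{\rm H}B<1$.

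Choose $p'$ with $H(p')>\chi$ and $D(p'\|p)<\chi(\alpha-1+\varepsilon/2)$, and let $\omega$ be Bernoulli with parameter $p'$. For large $\ell$, consider the integers $j\in[(1-\varepsilon/4)\ell,(1-\varepsilon/8)\ell]$. Call $\omega$ \emph{regular} if
\[
p'_{\omega|j}\leq c^{-j(\alpha-1+\varepsilon/2)}\,p_{\omega|j}
\]
for all these $j$, and $\omega_j\omega_{j+1}=12$ for at least one of them. By Chernoff's bound, the probability that $\omega$ is not regular is exponentially small in $\ell$.

Suppose that $x\in B$, that $\omega$ is regular and that $|\Pi(\omega)-x|\leq c^\ell$. Take $j$ as above with $\omega_j\omega_{j+1}=12$. Then $S_{\omega|j}^{-1}x$ is within $c^{\varepsilon\ell/8}$ of $S_1S_2[0,1]=[c(1-c),c]$, and so lies in $\operatorname{int}I$. Hence
\[
\PP\big(\omega\text{ regular},\ |\Pi(\omega)-x|\leq c^\ell\big)\leq\sum_jc^{-j(\alpha-1+\varepsilon/2)}\phi_j(x)\leq\sum_jc^{j(1+\varepsilon/2)}\leq\ell\,c^{\ell(1+\varepsilon/8)}.
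\]
The $(c^\ell/2)$-neighbourhood of $B$ is covered by $O(c^{-\ell})$ intervals $B(x,c^\ell)$ with $x\in B$. Its $\mu_{p'}$-measure is therefore exponentially small in $\ell$. By Lemma \ref{negative} and H\"older's inequality, so is its Lebesgue measure. This proves the claim.

\medskip\noindent\emph{Step 3: a random coding.} Fix $x\in I$ and $n$, and put $L=\lfloor\sqrt n\rfloor$. We build a random sequence by successive moves, starting from $y=x$. Each move appends a word $w$ and replaces $y$ by $S_w^{-1}y\in I$.
\begin{itemize}
\item If $y\notin B_L$, take the least $\ell\leq L$ with $\phi_\ell(y)>c^{\ell(\alpha+\varepsilon)}$. Choose $w$ among the words counted by $\phi_\ell(y)$, with probability $p_w/\phi_\ell(y)$.
\item If $y\in B_L$, choose one of the two words from Step 1, each with probability $1/2$. Call this a \emph{bad move}.
\end{itemize}
The resulting sequence $\omega$ satisfies $\Pi(\omega)=x$. Let $\beta_n(x)$ be the expected number of bad moves that start at a position less than $n$.

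Let $U$ be the concatenation of all moves starting at positions less than $n$, and let $P(w)=\PP(U=w)$. Then $n\leq|U|\leq n+L+k$ and $x\in S_U[0,1]$. The length of each move is determined by the current point, so no possible value of $U$ is a prefix of another. By Jensen's inequality,
\[
\log\mu_p(B(x,c^n))\geq\log\sum_{w:\,P(w)>0}p_w\geq\EE\log\frac{p_U}{P(U)}.
\]
A move of the first kind contributes the factor $\phi_\ell(y)$ to $p_U/P(U)$. A bad move contributes at least $\min\{p,1-p\}^k$. Thus
\[
\log\mu_p(B(x,c^n))\geq-\chi(\alpha+\varepsilon)(n+L+k)-C\beta_n(x),
\]
and it remains to prove that $\sup_{x\in I}\beta_n(x)=o(n)$.

\medskip\noindent\emph{Step 4: bad moves are rare.} Suppose instead that $\beta_n(x_n)\geq\kappa n$ for infinitely many $n$. Extend the random coding of $x_n$ to negative positions by the digit $1$, and shift it by an independent uniform $\tau\in\{0,\dots,n-1\}$. Let $m_n$ be the law of the shifted sequence. Let $\lambda_n\leq m_n$ be the part of this law coming from the event that a bad move starts at $\tau$. Along a subsequence these measures converge weakly to limits $\lambda\leq m$. The measure $m$ is shift-invariant. The measure $\lambda$ has mass at least $\kappa$, and is carried by $\Pi^{-1}B$ because the compact sets $B_L$ decrease to $B$.

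The first $\tau$ digits determine whether a bad move starts at $\tau$. They also determine the past of the shifted sequence and its image under $\Pi$. So, for every word $v$ of length $k$ and every continuous $\psi\geq0$,
\[
\int_{\{\omega|k=v\}}\psi(\Pi(\omega),\omega^-)\,d\lambda_n\leq\frac12\int\psi(\Pi(\omega),\omega^-)\,d\lambda_n .
\]
This inequality passes to $\lambda$, and then extends to Borel $\psi\geq0$. Take $\psi=\mathbf 1_{\{\Phi=v\}}$, with $\Phi$ from Lemma \ref{nobranch}, and sum over $v$. We find that the mass of $\lambda$ is at most half of itself, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{phase}}\label{pfphase}

(1) It is known that $\mu_p$ is singular in this range, and we recall the reason. We have $p\neq1/2$, so $\log(p_{\omega|n}c^{-n})$ is a non-degenerate random walk with drift $\chi-H(p)\geq0$. It is almost surely unbounded above. Since $\mu_p(B(\Pi(\omega),c^n))\geq p_{\omega|n}$, the upper density of $\mu_p$ is infinite $\mu_p$-almost everywhere. Thus $f_p=0$, and Theorem \ref{speed} applies.

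\medskip\noindent(2) The first claim follows from Lemma \ref{negative} and Theorem \ref{speed}.

Let $c>c_*$, let $I\subset(0,1)$ be compact and let $\varepsilon>0$. Since $\alpha(p)=1$, Proposition \ref{mass} gives $f^{(n)}\geq2^{-\varepsilon n}$ on $I$ for large $n$. By Lemma \ref{smooth},
\[
\big|\{x\in I:f_p(x)<2^{-\varepsilon n-1}\}\big|\leq C2^{-(\sigma-\varepsilon)n}.
\]
Taking $\varepsilon<\sigma/\rho$ shows that $f_p^{1-\rho}$ is integrable on $I$. So $L_\rho(p)<\infty$ for every $\rho>1$.

Let $c<c_*$. The fixed point $x_0=c/(1+c)$ of $S_1S_2$ satisfies $x_0<1-c$ and $S_2x_0>c$, so both points avoid the overlap. If $I_0$ is a small interval about $x_0$ and $I_n=(S_1S_2)^nI_0$, then $\mu_p(I_n)=(p(1-p))^n\mu_p(I_0)$. Jensen's inequality gives
\[
\int_{I_n}f_p^{1-\rho}\,dx\geq|I_n|^\rho\mu_p(I_n)^{1-\rho}=\kappa\,\big(c^{2\rho}(p(1-p))^{1-\rho}\big)^n.
\]
Since $c^2>1/4\geq p(1-p)$, this is unbounded in $n$ when $\rho$ is large. For such $\rho$ we have $L_\rho(p)=\infty$.

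\medskip\noindent(3) Write $\alpha=\alpha(p)$ and fix $0<\varepsilon<1/2$. By Proposition \ref{mass}, $Q_p$ is H\"older with exponent $1/(\alpha+2\varepsilon)$ on compact subsets of $(0,1)$. From (\ref{local}) and Lemma \ref{ends} we get $\|e\|_\infty\leq C\delta^{1/(\alpha+2\varepsilon)}$. Hence
\begin{equation}\label{upper}
\|e\|_\rho^\rho\leq\|e\|_1\|e\|_\infty^{\rho-1}\leq C\delta^{1+(\rho-1)/(\alpha+2\varepsilon)}.
\end{equation}

For the lower bound, choose $\varepsilon'>0$ such that $D(p'\|p)\geq\chi(\alpha-1-\varepsilon)$ whenever $H(p')\geq\chi-\varepsilon'$. Let $s=c^n$, and classify words of length $n$ by their frequency $p'$ of the digit $1$. At most $(n+1)\exp(n(\chi-\varepsilon'))$ words have $H(p')<\chi-\varepsilon'$, so the points within $s$ of their cylinders have Lebesgue measure $o(1)$. The other words have total weight at most $(n+1)s^{\alpha-1-\varepsilon}$. By Markov's inequality,
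\begin{equation}\label{thin}
\mu_p(B(y,s))\leq s^{\alpha-2\varepsilon}
\end{equation}
for all $y$ outside a set of Lebesgue measure $o(1)$.

By Lemma \ref{deriv} there is $\kappa_0>0$ such that $|F_q-F_p|\geq\kappa_0\delta$ on $[1/4,3/4]$ for small $\delta$. Take the least $n$ with $s^{\alpha-2\varepsilon}\leq\kappa_0\delta/2$. If $y\in[1/4,3/4]$, then the set of $u$ for which $y$ lies between $Q_p(u)$ and $Q_q(u)$ has measure at least $\kappa_0\delta$. If $y$ also satisfies (\ref{thin}), then on a subset of measure at least $\kappa_0\delta/2$ we have $|Q_p(u)-y|>s$, and hence $e(u)>s$. Integrating over $y$ gives $\int_{\{e>s\}}e\,du\geq\kappa_0\delta/8$ for small $\delta$. Therefore
\[
\|e\|_\rho^\rho\geq s^{\rho-1}\kappa_0\delta/8\geq\kappa\,\delta^{1+(\rho-1)/(\alpha-2\varepsilon)}.
\]
Combine this with (\ref{upper}) and let $\varepsilon\to0$. \qed

\section{Discussion of the hypotheses and open questions}

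\textbf{The exceptional set:} Theorem \ref{phase}(1) and the lower bound for $W_\rho$ in Theorem \ref{phase}(3) were proved for every $c>1/2$. Part (2) needs some exceptions. If $1/c\in(1,2)$ is a Pisot number, then $\mu_{1/2}$ is singular \cite{Er}, so $L_\rho(1/2)=\infty$ although $H(1/2)>\chi$. Because it relies on (B), our proof does not name any particular ratio outside $E$.

\medskip\noindent\textbf{Small overlaps:} For $1/2<c<c_*$ and $H(p)>\chi$, with $c\notin E$, there is a critical order in $(1,\infty)$ at which $L_\rho(p)$ becomes infinite. Theorem \ref{speed} identifies it in terms of negative moments of the density. We have not computed it, and we do not know exactly when it exceeds $2$.

\medskip\noindent\textbf{Algebraic ratios:} Theorems \ref{moments} and \ref{trans} leave open whether $M_1$ can be rational in the weights when $c>1/2$ is algebraic and $1/c$ is not a Pisot number. We expect that it cannot. Step 1 of Section \ref{pftrans} uses transcendence in an essential way.

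\end{document}
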